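# Contact sets of optimal hyperplanes in $p$-adic linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical data can be encoded by $p$-adic numbers and fitted by minimising a sum of $p$-adic residuals. Baker, McCallum and Pattinson proved that an optimal hyperplane for $k$ points with inputs in $\mathbb Q^n$ passes through at least $n+1$ of them. We determine which points these can be. Our criterion depends only on the inputs and is necessary for every optimal hyperplane. Strict forms of it are necessary and sufficient for a unique optimum, and for any optimum when the inputs are in general position.

As corollaries, a unique optimum passes through at least $n+2$ points whenever $k\ge n+2$, and for $p\ge k-n$ every optimum passes through $n+1$ points whose inputs span a simplex of largest $p$-adic volume. We decide when all $\binom{k}{n+1}$ candidate hyperplanes can be optimal, except when $k=p+1$ and $2\le n\le p-2$. We also give a sharp lower bound on the proportion of points lying close to an optimal hyperplane.

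## 1. Introduction

A position in a taxonomy can be written as a $p$-adic integer whose digits record the path from the root. Two positions are then close exactly when they have a deep common ancestor. This makes the sum of $p$-adic residuals a natural loss for hierarchical data.

The Hyperplane Intersection Theorem of Baker, McCallum and Pattinson [3, Theorem 1] says that an affine function of $n$ variables minimising this loss fits at least $n+1$ observations exactly. Regression therefore selects representatives from the data.

Which observations can be selected?

A count does not answer this. Some sets of $n+1$ inputs are never selected, whatever the responses may be. No set of only $n+1$ inputs is selected without a tie, unless it is the whole dataset. Both facts follow from one rule. Starting from the selected points, it must be possible to add the others one at a time, so that moving the prediction at each new point moves the earlier predictions by at least as much in total.

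### 1.1 Structure of the paper

Sections 2 and 3 introduce $p$-adic volumes and the regression problem. Section 4 proves the rule and its converses (Theorem 2). Section 5 derives sharp consequences for uniqueness, volume and polynomial approximation. Section 6 takes up two questions from [3]: whether $\binom{k}{n+1}$ is the best bound on the number of optimal hyperplanes, and whether fixing $p$ bounds that number. Section 7 counts the points that are nearly fitted. Section 8 lists what remains open.

The closest earlier result is [3, Theorem 1], which extends the case $n=1$ due to Baker and Molla-Aliod [2]. Lezeau, Fam, Monod and Ren [8] have since proved the existence of minimisers for a large class of non-Archimedean losses, including least squares. They also give three points over $\mathbb Q_3$ with three optimal lines. Martins [9] treats regression with the maximum residual as loss, and Salazar et al. [11] develop gradient methods. Finding an optimum is NP-hard, by Baker [1] for $p=2$ and by Mihara [10] for every $p$. We know of no earlier description of the sets of points that an optimum can pass through.

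## 2. A brief overview of $p$-adic volumes

Fix a prime $p$ and write $|\cdot|$ for the $p$-adic absolute value. It satisfies $|a+b|\le\max(|a|,|b|)$, with equality when $|a|\ne|b|$.

Let $n\ge1$, let $X_1,\dots,X_k\in\mathbb Q^n$, and put $[k]=\{1,\dots,k\}$. Repetitions are allowed, and points are counted by index. We write $e_1,\dots,e_n$ for the standard basis and put $e_0=0$.

**Notation.** For an affine function $\phi:\mathbb Q^n\to\mathbb Q$ and $S\subseteq[k]$, let
$$\phi_i=\phi(X_i),\qquad \|\phi\|_S=\sum_{j\in S}|\phi_j|.$$
The set $S$ *spans* if $\|\phi\|_S>0$ for every $\phi\neq0$. As in [3], we always assume that the inputs are *non-degenerate*, meaning that $[k]$ spans.

The *volume* $\operatorname{vol}(B)$ of a list $B$ of $n+1$ indices is the absolute value of the determinant with rows $(X_b,1)$, $b\in B$. We call $B$ a *simplex* if its volume is non-zero. The inputs are in *general position* if every $n+1$ distinct indices form a simplex.

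The *barycentric coordinates* of a simplex $B$ are the affine functions $\lambda^b$, for $b\in B$, that equal $1$ at $X_b$ and $0$ at the other vertices. Interpolation and Cramer's rule give
$$\phi=\sum_{b\in B}\phi_b\lambda^b,\qquad \sum_{b\in B}\lambda^b=1,\qquad |\lambda^b_i|=\frac{\operatorname{vol}(B-b+i)}{\operatorname{vol}(B)}.\tag{1}$$
Also $\operatorname{vol}(B')=|\det(\lambda^b_i)_{b\in B,\,i\in B'}|\operatorname{vol}(B)$. A matrix with $p$-integral entries has $p$-integral determinant. So for $B\subseteq S$,
$$B\text{ has largest volume in }S\iff |\lambda_i^b|\le1\text{ for all }b\in B,\ i\in S.\tag{2}$$

## 3. Multivariate $p$-adic linear regression

**Problem.** Given responses $y_1,\dots,y_k\in\mathbb Q$, minimise $L(F)=\sum_i|F_i-y_i|$ over affine functions $F$.

A minimiser is called *optimal*. The *residuals* of $F$ are $r_i=F_i-y_i$, and its *contact set* is $\{i:r_i=0\}$.

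### 3.1 Contact sets span

The following lemma is the argument of [3], in a form that we will use twice.

**Lemma 1.** *Let $\ell_1,\dots,\ell_m$ be affine functions on a finite-dimensional rational affine space, not all constant along any one line. Call a point a vertex if it is the only common zero of those $\ell_j$ that vanish there. Then $\sum_j|\ell_j|$ attains its minimum, and every minimiser is a vertex.*

*Proof.* Suppose $a$ is not a vertex. There is a direction $v\ne0$ along which all the $\ell_j$ vanishing at $a$ remain zero. Write $\ell_j(a+tv)=\ell_j(a)+tc_j$. Some $c_j$ is non-zero, and $c_j\ne0$ implies $\ell_j(a)\ne0$.

Choose $i$ with $c_i\neq 0$ minimising $|\ell_i(a)/c_i|$, and take $t=-\ell_i(a)/c_i$. Then $|tc_j|\le|\ell_j(a)|$ for all $j$. So no term of the sum increases, and one more term vanishes. Repeating this reaches a vertex with a smaller sum. There are finitely many vertices, and the lemma follows. ∎

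Applied to the residuals, the lemma shows that optimal functions exist and that their contact sets span.

### 3.2 Not every spanning set occurs

Take $n=1$ and three non-collinear points $(x_i,y_i)$ with distinct inputs. Let $\delta$ be the determinant with rows $(x_i,1,y_i)$. The line through points $a$ and $b$ has loss $|\delta|/|x_a-x_b|$.

For $p=2$ and inputs $0,1,2$, the line through the first and third points is therefore never optimal. The other two lines always tie.

### 3.3 The cost of moving a prediction

For a spanning set $S$ and an index $i\notin S$, define the *cost*
$$\kappa(S,i)=\min\{\|\phi\|_S:\phi\text{ affine},\ \phi_i=1\}.$$
Lemma 1, applied on the affine space $\{\phi:\phi_i=1\}$, shows that the minimum is attained. It is positive because $S$ spans. By scaling,
$$\kappa(S,i)\,|\phi_i|\le\|\phi\|_S\quad\text{for every affine }\phi.\tag{3}$$

A minimising $\phi$ is a vertex, so it vanishes on an $n$-element set $J\subseteq S$ for which $J+i$ is a simplex. Hence (1) gives the finite formula
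$$\kappa(S,i)=\min_J\ \frac{\sum_{j\in S}\operatorname{vol}(J+j)}{\operatorname{vol}(J+i)},\tag{4}$$
with the minimum over all such $J$. The reciprocal of $\kappa$ is a $p$-adic analogue of leverage in real $L_1$ regression [6], and of sensitivity in the sense of [7].

A *chain* for a spanning set $Z$ is an ordering $i_1,\dots,i_m$ of $[k]\setminus Z$. Its costs are
$$\kappa_s=\kappa(S_s,i_s),\qquad\text{where } S_s=Z\cup\{i_1,\dots,i_{s-1}\}.$$
If $Z=[k]$, the chain is empty and conditions on its costs hold vacuously.

## 4. Contact Set Theorem

We now show that the costs of chains, which do not involve the responses, govern the possible contact sets.

**Theorem 2.** *Let $X_1,\dots,X_k\in\mathbb Q^n$ be non-degenerate, and let $Z\subseteq[k]$.*

*(a) If $Z$ is the contact set of an optimal function for some responses, then $Z$ spans and has a chain with $\kappa_s\ge1$ for all $s$.*

*(b) There are responses for which the optimal function is unique and has contact set $Z$ if and only if $Z$ spans and has a chain with $\kappa_s>1$ for all $s$.*

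*(c) If $Z$ spans and has a chain with $\kappa_1\ge1$ and $\kappa_s>1$ for all $s\ge2$, then $Z$ is the contact set of an optimal function for some responses. For inputs in general position, the converse also holds.*

*Proof.* The necessity statements rest on the following key assertion.

> Let $F$ be optimal, with residuals $r_j$ and contact set $Z$, and let $Z\subseteq S\subsetneq[k]$. There is an index $i\notin S$ with $\kappa(S,i)\ge1$ and the following further property. Whenever $\phi_i=1$ and $\|\phi\|_S=1$, the function $\phi$ vanishes on $S\setminus Z$, and $F-r_i\phi$ is optimal with contact set $\{i\}\cup\{j\in Z:\phi_j=0\}$.

The set $S$ spans by Lemma 1. Choose $i\notin S$ to minimise the product
$$\kappa(S,i)\,|r_i|.$$
Let $\phi$ be any affine function with $\phi_i=1$ and $\|\phi\|_S=\kappa(S,i)$. Put $G=F-r_i\phi$, with residuals $r'_j=r_j-r_i\phi_j$. In particular $r_i'=0$.

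For $j\notin S\cup\{i\}$, inequality (3) and the choice of $i$ give
$$|r_i\phi_j|\le\frac{\kappa(S,i)\,|r_i|}{\kappa(S,j)}\le|r_j|,\qquad\text{and so}\qquad |r_j'|\le|r_j|.\tag{5}$$
For $j\in S$ we have
$$|r_j'|\le\max(|r_j|,|r_i\phi_j|)\le|r_j|+|r_i||\phi_j|,\tag{6}$$
and the last inequality is strict if $r_j$ and $\phi_j$ are both non-zero. Summing, and using the optimality of $F$, we obtain
$$0\le L(G)-L(F)\le|r_i|\,\bigl(\kappa(S,i)-1\bigr).$$
Since $r_i\ne0$, it follows that $\kappa(S,i)\ge1$.

Now suppose $\phi_i=1$ and $\|\phi\|_S=1$. Then $\kappa(S,i)=1$ and the calculation applies to this $\phi$. So $G$ is optimal, and every bound on $|r'_j|$ in (5) and (6) is an equality. By (6), $\phi$ vanishes on $S\setminus Z$. Thus every residual outside $Z\cup\{i\}$ keeps its non-zero absolute value, while $r_j'=-r_i\phi_j$ on $Z$. This proves the key assertion.

*Necessity.* Apply the assertion repeatedly, always with the same $F$. Start from $S=Z$ and add the index $i$ to $S$ at each step. The resulting chain has every $\kappa_s\ge1$, which proves (a).

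If some $\kappa_s=1$, the assertion produces a second optimal function. This proves necessity in (b).

Suppose $\kappa_s=1$ for some $s\ge2$, and let $\phi$ attain this cost. Then $\phi$ vanishes at $i_1$. The contact set $\{i_s\}\cup\{j\in Z:\phi_j=0\}$ spans, so $\phi$ also vanishes at $n$ or more indices of $Z$. A non-zero affine function cannot vanish at $n+1$ inputs in general position. This proves the converse in (c).

*Sufficiency.* Put $y_j=0$ for $j\in Z$. Since $Z$ spans, the zero function is the unique optimum for the data indexed by $Z$. We add the other points in the order of the chain, choosing non-zero responses that keep the zero function optimal.

Let $S=S_s$ and $i=i_s$, and write $L_S$ for the loss on $S$. Choose $y_i\ne0$ such that
$$(\kappa_s-1)|y_i|\ge2L_S(0),\tag{7}$$
with strict inequality if $\kappa_s>1$. When $\kappa_s>1$, any sufficiently large $|y_i|$ will do. When $s=1$ we have $L_S(0)=0$, so $\kappa_1\geq1$ is enough.

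Let $\phi$ be affine. If $|\phi_i|\ne|y_i|$, then $|\phi_i-y_i|\ge|y_i|$, so
$$L_S(\phi)+|\phi_i-y_i|\ge L_S(0)+|y_i|.$$
Equality requires $\phi$ to be optimal on $S$. If instead $|\phi_i|=|y_i|$, then (3) and (7) give
$$L_S(\phi)\ge\|\phi\|_S-L_S(0)\ge\kappa_s|y_i|-L_S(0)\ge L_S(0)+|y_i|.$$
The last inequality is strict when $\kappa_s>1$.

So the zero function is optimal on $S\cup\{i\}$. It is the unique optimum if it was unique on $S$ and $\kappa_s>1$. At the end of the chain its contact set is exactly $Z$. This completes (b) and (c). ∎

**Remark 3.** The proofs of Lemma 1 and Theorem 2 apply unchanged to any field with a non-trivial non-Archimedean absolute value. For $q>0$, the function $|\cdot|^q$ is such an absolute value. So the theorem also covers the loss $\sum|r_i|^q$, and in particular least squares, with costs computed from $|\cdot|^q$.

## 5. Corollaries

### 5.1 Uniqueness needs an extra point

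**Corollary 4.** *Let $k\ge n+2$. If the optimal function is unique, it passes through at least $n+2$ data points. Hence a dataset with no $n+2$ points on a hyperplane always has at least two optimal functions.*

*Proof.* Otherwise the contact set is a simplex $B$. Let $i\notin B$. The numbers $\lambda^b_i$ sum to $1$, so $|\lambda_i^b|\ge1$ for some $b$. The function $\lambda^b/\lambda^b_i$ then shows that $\kappa(B,i)\le1$. Every chain for $B$ therefore has $\kappa_1\le1$, contradicting Theorem 2(b). ∎

### 5.2 Contact points are spread out

The next result bounds the barycentric coordinates of all the inputs with respect to the contact points. The bound does not depend on the values in the dataset.

**Corollary 5.** *Let $Z$ be the contact set of an optimal function, and let $B$ be a simplex of largest volume in $Z$. Define the integer $h\geq0$ by*
$$p^h=\max_{b\in B,\ i\in[k]}|\lambda^b_i|.$$
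*If $h\ge1$, then $k\ge n+p+1$. If $h\ge2$, then $k\ge n+3+h(p-1)$.*

*The first bound is attained for every $p$ and every $n\ge2$. The second is attained for every $p$, every $n\geq 1$ and every $h\ge2$.*

*Proof.* Let $h\ge1$, and let $\phi=\lambda^b$ attain the maximum. By (2), $|\phi_j|\le1$ on $Z$. Let $a_1$ count the indices with $0<|\phi_j|\le1$. For $2\le t\le h$, let $a_t$ count those with $|\phi_j|=p^{t-1}$. Put $u_t=\sum_{s\le t}a_sp^{s-t}$.

Take the chain built from the key assertion. For $1\le t\le h$, let $i$ be its first index with $|\phi_i|\ge p^t$. Let $S$ consist of $Z$ and the indices before $i$. Then
$$p^{t-1}u_t\ge\|\phi\|_S\ge|\phi_i|\ge p^t,\tag{8}$$
so $u_t\ge p$. The function $\phi$ has $n$ zeros in $B$ and at least one value of size $p^h$. Since $a_1=u_1$ and $a_t=u_t-u_{t-1}/p$,
$$k-n-1\ge\sum_{t=1}^ha_t=u_h+\Bigl(1-\frac1p\Bigr)\sum_{t<h}u_t\ge h(p-1)+1.$$
This proves the first bound.

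Suppose $h\ge2$ and $k=n+2+h(p-1)$. Then $u_1=u_2=p$, so equality holds throughout (8) for $t=2$. The key assertion, applied to $\phi/\phi_i$, shows that $\phi$ vanishes on $S\setminus Z$. But then $p^2=\|\phi\|_Z\le a_1=p$, which is false. This proves the second bound.

In both examples below, $Z$ consists of integer points and includes $e_0,\dots,e_n$. We take these as the vertices of $B$.

*Attaining the first bound.* Let $Z$ consist of the points $xe_1$ for $x=0,\dots,p-1$, the points $e_2,\dots,e_n$, and $e_1+e_2$. Add the single input $p^{-1}e_1$. Then $k=n+p+1$ and $h=1$.

For an affine $\phi$, write $\phi(xe_1)=\alpha x+\gamma$. If $|\gamma|\le|\alpha|$, the points $xe_1$ contribute at least $(p-1)|\alpha|$ to $\|\phi\|_Z$, and $e_2$ and $e_1+e_2$ together contribute at least $|\alpha|$. If $|\gamma|>|\alpha|$, the points $xe_1$ contribute $p|\gamma|$. In both cases $\|\phi\|_Z\ge|\alpha/p+\gamma|$. So $\kappa_1\ge1$, and Theorem 2(c) applies.

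*Attaining the second bound.* Let
$$T_0=\{0,1,\dots,p+1\},\qquad T_t=T_{t-1}\cup\{cp^{-t}:c=1,\dots,p-1\}.$$
We claim that for every $a\in\mathbb Q$,
$$\sum_{x\in T_t}|x-a|>\max(p^{t+1},|a|).\tag{9}$$
If $|a|\geq\max(p,p^t)$, then $T_0$ alone contributes $(p+2)|a|$. If $t=0$ and $|a|\le1$, at least $p$ terms equal $1$ and at least $p+1$ are non-zero. If $t\geq1$ and $|a|<p^t$, the new points add $(p-1)p^t$ to a sum that exceeds $p^t$ by induction. This proves (9).

Take as inputs $e_2,\dots,e_n$ and the points $xe_1$ with $x\in T_{h-1}\cup\{p^{-h}\}$. There are $n+3+h(p-1)$ of them, and their largest barycentric coordinate has size $p^h$. Let $Z$ consist of $e_2,\dots,e_n$ and the points with $x\in T_0$. Order the rest by increasing $|x|$.

On the first axis, an affine function is either constant or a multiple of some $x-a$. So (9) shows that every cost in this chain exceeds $1$, and Theorem 2(b) applies. ∎

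### 5.3 Large primes

**Corollary 6.** *If $p\ge k-n$, the contact set of every optimal function contains a simplex of largest volume in $[k]$.*

*Conversely, let $p$ be any prime and let the inputs be in general position. Every set $Z$ containing such a simplex is the contact set of an optimal function for some responses. If $Z$ has at least $n+2$ elements, the optimum can be made unique.*

*Proof.* If $p\ge k-n$, Corollary 5 gives $h=0$, and (2) proves the first statement.

For the converse, let $B$ have largest volume in $[k]$, and let $B\subseteq S$ and $i\notin S$. If $\phi_i=1$, then (1) and (2) give $|\phi_b|\ge1$ for some $b\in B$. So $\kappa(S,i)\ge1$. If $S$ has at least $n+2$ elements, then $\phi$ is non-zero at two or more of them, and $\kappa(S,i)>1$. Now apply Theorem 2(b) and (c) to any chain. ∎

In particular, the number $n+2$ in Corollary 4 is best possible for every set of inputs in general position.

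### 5.4 Polynomial corollary

Let $x_1,\dots,x_k$ be distinct rationals. A *best approximation* to $P\in\mathbb Q[x]$ is a polynomial $Q$ of degree at most $n$ minimising $\sum_i|P(x_i)-Q(x_i)|$. By [3, Theorem 4], $P-Q$ vanishes at $n+1$ or more of the $x_i$. We can now identify the possible sets of zeros.

**Corollary 7.** *Let $n+1\le k\le n+p$ and $Z\subseteq[k]$. There are a polynomial $P$ and a best approximation $Q$ with $Z=\{i:P(x_i)=Q(x_i)\}$ if and only if $Z$ contains a set $B$ that maximises*
$$\prod_{a,b\in B,\ a<b}|x_a-x_b|$$
*among the $(n+1)$-element subsets of $[k]$.*

*Proof.* Following [3], put $X_i=(x_i,x_i^2,\dots,x_i^n)$. The displayed product is $\operatorname{vol}(B)$, by the Vandermonde formula, so these inputs are in general position. Every list of responses is the list of values of some polynomial $P$. Apply Corollary 6. ∎

For larger $k$, the same substitution in Theorem 2(c) gives a necessary and sufficient condition. One maximising set $B$ is given by the first $n+1$ terms of a $p$-ordering in the sense of Bhargava [5].

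## 6. Implications of the Contact Set Theorem for machine learning

### 6.1 Choosing representatives

The conditions of Theorem 2 can be checked before any responses are seen. Formula (4) gives the costs, and $\kappa(S,i)$ cannot decrease as $S$ grows. So a chain for (a) or (b), if one exists, is found by repeatedly adding any index of admissible cost. For (c), one also tries each possible first index.

Encodings of taxonomies can require large primes. The WordNet example in [3] has $p=409$, $n=2$ and $k=10$. Corollary 6 applies to it, so an exhaustive search need only evaluate the loss at simplices of largest volume.

### 6.2 The number of optimal hyperplanes

Let $M_p(n,k)$ be the largest number of optimal functions for a non-degenerate dataset of $k\ge n+1$ points with inputs in $\mathbb Q^n$. Every optimal contact set contains a simplex, and a simplex determines the function. Hence $M_p(n,k)\le\binom k{n+1}$, as noted in [3].

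To decide when equality holds, we use Ball's theorem [4], which settled the MDS conjecture over prime fields:

> If $2\le d\le p$, a set of vectors in $\mathbb F_p^d$ in which every $d$ vectors form a basis has at most $p+1$ elements.

**Theorem 8.**

*(a) $M_p(n,k)=\binom k{n+1}$ in each of these cases: $k\le p$; $k=n+1$; and $k=n+2$ with $p$ odd or $n$ even.*

*(b) In every other case $M_p(n,k)<\binom k{n+1}$, with the possible exception of $k=p+1$ when $2\le n\le p-2$.*

*(c) If $k=(n+1)p^m$ with $m\geq1$, then*
$$M_p(n,k)\ge\Bigl(\frac k{n+1}\Bigr)^{n+1}\ge e^{-(n+1)}\binom k{n+1}.$$

So there is no bound in terms of $p$ and $n$ alone, and the exponent $n+1$ is correct for every prime. All the examples in the proof have distinct inputs.

*Proof.* (a) The case $k=n+1$ is immediate. For $k\le p$ we extend the example behind [3, Theorem 8]. Take $X_i=(i,\dots,i^n)$ and $y_i=i^{n+1}$. The function interpolating on a simplex $B$ has residuals $-\prod_{b\in B}(i-b)$, which are units for $i\notin B$. These functions are distinct and all have loss $k-n-1$. By Lemma 1 they are all optimal.

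For $k=n+2$, write $1$ as a sum of $n+1$ units. To do so, start from $1$ if $n$ is even, or from $2+(-1)$ if $n$ and $p$ are odd, and append pairs $1+(-1)$. Take the inputs $e_0,\dots,e_n$ with response $0$. Add the point having these units as barycentric coordinates, with response $1$. Interpolating any $n+1$ of the points leaves one residual, which is a unit. So there are $n+2$ optimal functions.

(b) Suppose $k\ge n+2$ and there are $\binom k{n+1}$ optimal functions. Then every $(n+1)$-element set is a simplex, and each optimal contact set contains just one. So the inputs are in general position, and every simplex is exactly the contact set of an optimal function. We show that all simplices have the same volume.

Let $B$ be a simplex of *smallest* volume, and put
$$T=\{i:|\lambda_i^b|\le1\text{ for all }b\in B\}.$$
By (2), all simplices in $T$ have the same volume as $B$. For $i\in T$, let $v_i\in\mathbb F_p^{n+1}$ be the reduction of $(\lambda_i^b)_{b\in B}$. Every $n+1$ of these vectors form a basis. In the quotient by the span of $n-1$ of them, the others are pairwise independent vectors of $\mathbb F_p^2$. Hence $T$ has at most $(n-1)+(p+1)=n+p$ elements.

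Suppose $T\ne[k]$. Take a chain for $B$ as in Theorem 2(c), and let $i_s$ be its first index outside $T$. The set $S_s\subseteq T$ has $n+s$ elements, so $s\le p$. Some $\lambda^b$ has absolute value at least $p$ at $i_s$. On $S_s$, this function has $n$ zeros and is bounded by $1$. Therefore
$$\kappa_s\le s/p.$$
This is at most $1$, and it is less than $1$ if $s=1$. Both possibilities contradict the choice of chain. So $T=[k]$.

If $k=n+2$, the barycentric coordinates of the point outside $B$ are $n+1$ units with sum $1$. This is impossible when $p=2$ and $n$ is odd.

If $k\ge n+3$, take two indices $i,j\notin B$. The $n+1$ ratios $\lambda^b_i/\lambda^b_j$ reduce to distinct non-zero elements of $\mathbb F_p$, so $n\le p-2$. Ball's theorem now gives $k\le p+1$.

Finally, if $n=1$, then for fixed $b$ the $k$ numbers $\lambda^b_i$ are distinct modulo $p$, so $k\le p$. Together these statements prove (b).

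(c) Let $N=p^m$, and choose an integer $E$ with $p^{E-m}\ge n+1$. For $0\le b\le n$, take a cluster of $N$ data points
$$X_{b,a}=e_b+ap^Ee_1,\qquad y_{b,a}=a\qquad(a=0,\dots,N-1).$$
Put $g=\sum_{a=1}^{N-1}|a|<N$. For an affine $F$, let $H=\max_b|F(e_b)|$. Then $|F(X_{b,a})-F(e_b)|\le p^{-E}H$.

If $H\ge n+1$, a cluster attaining $H$ contributes $NH>(n+1)g$ to the loss.

If $H<n+1$, the residuals in cluster $b$ lie within $p^{-m}$ of the numbers $F(e_b)-a$. When $|F(e_b)|>1$, they contribute more than $N$. Otherwise they form a complete residue system modulo $p^m$, and those not divisible by $p^m$ contribute exactly $g$. Thus $L(F)\ge(n+1)g$ for every $F$.

Now choose one point from each cluster. The chosen inputs form a simplex of volume $1$, so the interpolating function has $p$-integral coefficients. Its loss is exactly $(n+1)g$, and it is optimal. The values $F(e_b)$ modulo $p^m$ recover the choice, so we obtain $N^{n+1}$ distinct optimal functions. The last inequality in (c) follows from $\binom kd\le(ek/d)^d$. ∎

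## 7. Near misses

By Corollary 6, an optimum can have just $n+1$ contact points however large $k$ is. The number of points that it nearly fits, however, must grow in proportion to $k$. Put
$$\Lambda_j=\frac{(p+1)^2p^j-p^{1-2j}}{p^2+p+1}<\frac97\,p^j.$$

**Theorem 9.** *Let $F$ be optimal, and let $R=\max_i|r_i|$. For every integer $j\ge0$, at least $k/\Lambda_j$ of the residuals satisfy $|r_i|\le p^{-j}R$. For each $p$, $n$ and $j$, the constant $\Lambda_j$ is best possible.*

*Proof.* The case $R=0$ is trivial, so scale the responses to make $R=1$. Let $N_t$ count the residuals with $|r_i|\le p^{-t}$, and put
$$W_t=\sum_i\max(0,\,1-p^t|r_i|).$$
Directly from the definitions,
$$W_t\le N_t,\qquad W_t=(1-p^{-1})N_{t+1}+p^{-1}W_{t+1}.\tag{10}$$

Choose $c$ uniformly, with respect to Haar measure, on the sphere $|c|=p^{-t}$ in $\mathbb Q_p$. Consider $|r+c|-|r|$. It equals $0$ if $|r|>p^{-t}$, and it equals $p^{-t}-|r|$ if $|r|<p^{-t}$.

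If $|r|=p^{-t}$, then with probability $1/(p-1)$ the sum $r+c$ falls in $p^{t+1}\mathbb Z_p$. It is then uniform there, with mean absolute value $p^{-t}/(p+1)$. Otherwise $|r+c|=|r|$. So the mean change is $-p^{1-t}/(p^2-1)$. Summing over the residuals,
$$\mathbb E\,[L(F+c)-L(F)]=p^{-t}\Bigl(W_t-\frac p{p^2-1}(N_t-N_{t+1})\Bigr).\tag{11}$$
Since $\mathbb Q$ is dense in $\mathbb Q_p$, optimality makes this non-negative. That is,
$$N_t\le N_{t+1}+(p-p^{-1})W_t.\tag{12}$$

By (10) and (12), $(N_t,W_t)^T\le A\,(N_{t+1},W_{t+1})^T$ entrywise, where
$$A=\begin{pmatrix}1+(p-p^{-1})(1-p^{-1})&1-p^{-2}\\ 1-p^{-1}&p^{-1}\end{pmatrix}.$$
The entries of $A$ are positive, so $k=N_0$ is at most $N_j$ times the first entry of $A^j(1,1)^T$. The eigenvalues of $A$ are $p$ and $p^{-2}$. The entry in question is $1$ for $j=0$ and $p+1-p^{-1}$ for $j=1$, so it equals $\Lambda_j$ for all $j$. This proves the bound.

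For sharpness, let $j\ge1$, and now define $(N_t,W_t)^T=A^{j-t}(1,1)^T$ for $0\le t\le j$. Let $\mu$ be the measure with mass $1$ at $0$, and mass $N_t-N_{t+1}$ spread uniformly on the sphere of radius $p^{-t}$ for each $0\le t<j$. Its total mass is $\Lambda_j$.

The function $f(v)=\int|v-y|\,d\mu(y)$ is constant on each sphere about $0$. On the spheres that carry mass, equality holds in (12), so the calculation (11) gives $f(v)=f(0)$. On the other spheres, $|v-y|\ge|y|$ on the support of $\mu$. Thus $f(v)\ge f(0)$ everywhere.

Add a rational mass $\varepsilon>0$ at $0$. Then replace each $y$ by its residue in $\{0,\dots,p^E-1\}$, where $E>j$. This gives finitely many rational masses, whose loss at $v$ is within $\Lambda_jp^{-E}$ of $f(v)+\varepsilon|v|$. For large $E$, every minimiser therefore satisfies $|v|\le p^{-j}$.

Use these values as responses at the repeated input $e_0$, with multiplicities equal to the masses times a common denominator $D$. Add one data point at each of $e_1,\dots,e_n$. An optimal $F$ fits those $n$ points and has $|F(e_0)|\le p^{-j}$, so $R=1$. As $D\to\infty$, the proportion of residuals of size at most $p^{-j}$ tends to $(1+\varepsilon)/(\Lambda_j+\varepsilon)$. Let $\varepsilon\to0$. ∎

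## 8. Open problems

When the inputs are not in general position and ties are allowed, Theorem 2 gives a necessary condition in (a) and a sufficient condition in (c). What is the exact condition in this case?

Theorem 8 does not decide the case $k=p+1$ with $2\le n\le p-2$. Can all $\binom{p+1}{n+1}$ hyperplanes be optimal there?

For fixed $p$ and $n$, does $M_p(n,k)/\binom k{n+1}$ stay bounded away from $1$ as $k\to\infty$?

## 9. Conclusion

The arrangement of the inputs restricts which observations a $p$-adic regression can select as representatives. Theorem 2 describes this restriction exactly for unique optima, and for all optima when the inputs are in general position. It also shows that ties are unavoidable: on a dataset of more than $n+1$ points, a best fit that passes through only $n+1$ of them is never the only best fit.
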